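# ON THE QUANTITATIVE LOGIC OF CAUSAL MODELS: EXPLAINED VARIANCE, SEMIDEFINITE PROGRAMS AND QUANTUM CORRELATIONS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A Directed Acyclic Graph (DAG) restricts how much of the variance of a target can be explained by different sets of variables. We study the linear inequalities that it imposes on these quantities when the domains of the variables are unrestricted. For linear Gaussian models with vector-valued nodes we give a *sound* and *complete* graphical criterion, which computes the best constant in any inequality, to any precision, in polynomial time. For arbitrary distributions we prove a dichotomy. If the target and its ancestors contain no v-structure, then d-separation and monotonicity generate all valid inequalities. If they contain one, and chains of measurements are attached to its two parents, then the interaction terms of the explained variance range, up to scale and closure, over exactly the *bipartite quantum correlations*. By the theorem MIP\* = RE, validity on this family of DAGs is undecidable and has no complete effective axiomatization. This holds even for singly connected DAGs and strictly positive finite distributions.

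## INTRODUCTION AND SUMMARY OF RESULTS

Causal diagrams were invented to apportion variance: Wright (1921) used them to measure the degree to which an outcome is determined by each of its causes. Their logical theory, however, concerns only whether a contribution is zero. A *causal input list* declares each variable independent of its other predecessors given its parents, and so defines a DAG $D$. The conditional independencies that follow from the list are exactly the d-separations $I(X,Z,Y)_D$ [Verma, 1986], [Geiger & Pearl, 1988]. They can be recognized in polynomial time, they follow from four axioms, and every other independence statement has a Gaussian counterexample.

We ask how much of this theory extends to the sizes of the contributions. Fix a *target* node $x$. A *model* is a distribution, on arbitrary standard Borel domains, that obeys the list, together with a *score* $f$, a function of $x$ with mean 0 and variance 1. For a set $Z$ of other nodes, let

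$$R(Z)=\operatorname{Var}E[f\mid Z]$$

be the fraction of variance explained by $Z$. An inequality $\sum_j c_jR(Z_j)\le c_0$ is *valid* if it holds in every model. Two rules are evident:

$$\text{Monotonicity:}\qquad 0=R(\varnothing)\le R(Z)\le R(Z\cup Y)\le 1 \tag{1.a}$$

$$\text{Separation:}\qquad I(x,Z,Y)_D\ \Rightarrow\ R(Z\cup Y)=R(Z) \tag{1.b}$$

Three questions arise.

1. Which inequalities hold in all linear Gaussian models, and can they be read from the DAG?
2. When do rules (1) account for all valid inequalities?
3. When they do not, is there some other complete inference mechanism?

Recall that a *v-structure* is a pair of arrows $a\to h\leftarrow b$ with $a$ and $b$ nonadjacent. Our answers are the following.

1. For linear Gaussian models with nodes of unrestricted dimension, all inequalities follow from one conservation law, applied to the connected components of certain subgraphs of $D$. The best constant $c_0$ is the value of a semidefinite program of polynomial size (Theorem 1).

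2. Rules (1) are complete if and only if $x$ and its ancestors contain no v-structure. This is also exactly when linear Gaussian counterexamples suffice. Validity is then decidable in polynomial time (Theorem 2).

3. In general there is none. Take any v-structure among $x$ and its ancestors, and attach chains of measurements to its two parents. The possible tables of interactions are then, up to scale and closure, the correlations that quantum mechanics allows between two separated observers (Theorem 3). Over the DAGs so obtained, validity is undecidable and best constants cannot be approximated (Theorem 4).

Without independence assumptions, sets of predictors can be ranked in any order consistent with inclusion [Cover & Van Campenhout, 1977]. In a DAG, rules like (1) have been used to compare values of information [Poh & Horvitz, 1996], [Bilgic & Getoor, 2011]. Graphical comparisons between two partial correlations appear in [Chaudhuri & Richardson, 2003] and [Drton et al, 2024], and entropy inequalities are derived in [Chaves et al, 2014]. The closest precedent for Theorem 1 is the semidefinite test of [Kela et al, 2020], which splits an unconditional covariance matrix among the latent parents of a two-layer DAG. Theorem 1 uses a splitting of the same kind, but treats every DAG and arbitrary conditioning sets.

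On the negative side, implication among arbitrary independence statements is undecidable [Li, 2023], [Kühne & Yashfe, 2022], even when the premises form two causal lists [Li, 2024]. Theorem 4 needs only one list, which may define a tree, and it also excludes approximation. The computational hardness is imported from [Ji et al, 2020]. Our contribution to it is the correspondence of Theorem 3, in which all the variables are ordinary random variables.

## SOUNDNESS AND COMPLETENESS

Let $D$ have $n$ nodes, and let $An(Z)$ consist of $Z$ and its ancestors. Fix sets $Z_1,\dots,Z_m$ not containing $x$, and put $Z_0=\{x\}$. The *profile* of a model is the vector $(R(Z_1),\dots,R(Z_m))$.

**Definition:** In a *Gaussian model*, each node $v$ carries a random vector of finite dimension,

$$X_v=\sum_{u\to v}M_{vu}X_u+N_ve_v, \tag{2}$$

where the $M_{vu}$ and $N_v$ are matrices and the $e_v$ are independent standard normal vectors in Euclidean spaces $H_v$. The score is linear in $X_x$.

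Every centered normal distribution that obeys the list, singular or not, has this form. We identify a vector $g=(g^v)$ of $H=\bigoplus_vH_v$ with the random variable $\sum_v\langle g^v,e_v\rangle$. Covariance is then the inner product, and $\langle g^v,\omega^v\rangle$ is the share of the covariance of $g$ and $\omega$ that originates at $v$.

Suppose that $g$ is a prediction made from $Z$, and that $\omega$ is a residual left after regression on $W$. Each share can be pictured as a current that travels through $An(Z)$ and leaves at $Z$. A node of $W$ emits no current, because it is uncorrelated with $\omega$. In a region with no exit, the shares must therefore cancel. The next definition describes these regions, using the pruning of [Darwiche, 2009].

**Definition:** $D(Z,W)$ is the undirected graph on $An(Z)$ whose edges are the arrows $u\to v$ with $v\in An(Z)$ and $u\notin W$. A connected component of $D(Z,W)$ is *sealed* if it contains no node of $Z\setminus W$. A pair $(g,\omega)$ is *balanced* for $(Z,W)$ if $g^v=0$ outside $An(Z)$ and

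$$\sum_{v\in K}\langle g^v,\omega^v\rangle=0\qquad\text{for every sealed component }K. \tag{3}$$

**Definition:** A *certificate* is a list of vectors $g_0,\dots,g_m$ in some Euclidean space $\bigoplus_vH_v$ such that $\|g_0\|=1$ and $(g_i,\,g_0-g_j)$ is balanced for $(Z_i,Z_j)$ whenever $0\le i\le m$ and $1\le j\le m$.

These conditions are linear in the $n$ Gram matrices $(\langle g_i^v,g_j^v\rangle)_{i,j}$, so they define a semidefinite program.

**Theorem 1 (Gaussian soundness and completeness):** For every DAG and target, the closure of the set of profiles of Gaussian models is the set of vectors $(\|g_1\|^2,\dots,\|g_m\|^2)$ obtained from certificates. For rational $c_j$, the supremum of $\sum_jc_jR(Z_j)$ over Gaussian models can be computed within $\varepsilon$ in time polynomial in the input size and $\log(1/\varepsilon)$.

**Theorem 2 (completeness of d-separation):** For a DAG $D$ and a target $x$, the following are equivalent.

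(a) The subgraph induced on $An(x)$ has no v-structure.

(b) Every valid inequality holds for all set functions that obey rules (1).

(c) Every inequality that holds in all Gaussian models is valid.

Under these conditions, the validity of an inequality with rational coefficients is decidable in polynomial time.

Both theorems are proved in the appendix. The main step is the construction of a Gaussian model from any collection of balanced pairs in general position.

As an example, take the DAG with arrows $u\to s$ and $u\to t$, and with arrows from $u$, $s$ and $t$ to $x$. Since $s$ and $t$ are related only through $u$, one might expect the variance that they explain in common to be at most $R(u)$. The sharp bound for Gaussian models is instead

$$R(s)+R(t)-R(s,t)-R(u)\le\sqrt5-2. \tag{4}$$

To derive it, let $g_s,g_t$ be the predictions of $f$ from $s$ and from $t$. Let $\omega,\omega'$ be its residuals on $\{s,t\}$ and on $u$. Write $y$ for the sum of these four vectors and $S$ for the sum of their squared norms. The left side of (4) is $S-2$, and $S=\langle f,y\rangle\le\|y\|$. Put $\alpha=(5-\sqrt5)/2$. By (3),

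$$\sqrt5\,S-\|y\|^2=\sqrt5\,S-\|y\|^2+2\alpha\langle g_s+g_t,\omega\rangle+\alpha\langle g_s^u+g_t^u,\omega'^u\rangle .$$

The right side is a sum of one quadratic form for each node. Using that $g_s$ vanishes outside $\{u,s\}$ and $g_t$ outside $\{u,t\}$, one checks directly that each form is positive semidefinite. Hence $S^2\le\sqrt5\,S$, which gives (4). For equality, let $u$ have variance $\rho=(\sqrt5-1)/2$, let $s$ and $t$ be $u$ plus independent errors of variance $1-\rho$, and take $f$ proportional to $x=s+t-u/\rho$.

## INCOMPLETENESS AND UNDECIDABILITY

We now return to arbitrary distributions and to the case left open by Theorem 2. Let $G$ be a DAG all of whose nodes lie in $An(x)$, and suppose that it has a v-structure $a\to h\leftarrow b$. Put $C=An(\{a,b\})\setminus\{a,b\}$. The simplest instance is $a\to x\leftarrow b$, where $C$ is empty.

**Definition:** $G_{q,r}$ is obtained from $G$ by attaching, for $1\le i,j\le q$, the chains

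$$a=a_{i,r}\to a_{i,r-1}\to\dots\to a_{i,1},\qquad b=b_{j,r}\to b_{j,r-1}\to\dots\to b_{j,1}.$$

Write $R_{ij}(k,l)=R(C\cup\{a_{i,k},b_{j,l}\})$, where a node with second index 0 is omitted. The *interaction table* of a model is

$$T_{ij}(k,l)=R_{ij}(k,l)-R_{ij}(k-1,l)-R_{ij}(k,l-1)+R_{ij}(k-1,l-1),\qquad 1\le k,l\le r.$$

Each chain is a series of increasingly crude measurements of one cause. For fixed $i$ and $j$, the table lists the interaction terms of a sequential analysis of variance. Its entries sum to the total interaction

$$\iota=R(C\cup\{a,b\})-R(C\cup\{a\})-R(C\cup\{b\})+R(C).$$

**Definition:** The set $Q_{q,r}$ of *quantum correlations* is the closure of the set of arrays

$$p_{ij}(k,l)=\|(\Pi_{ik}\otimes\Pi'_{jl})\psi\|^2. \tag{5}$$

Here $\psi$ is a unit vector in $\mathbb C^d\otimes\mathbb C^d$, for any $d$. For each $i$, the operators $\Pi_{i1},\dots,\Pi_{ir}$ are orthogonal projections that sum to the identity, and likewise $\Pi'_{j1},\dots,\Pi'_{jr}$ for each $j$.

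This set, usually denoted $C_{qa}$, is compact and convex. It contains the arrays (5) formed on tensor products of infinite-dimensional Hilbert spaces [Scholz & Werner, 2008].

**Theorem 3 (quantum representation):** The closure of the set of interaction tables of models of $G_{q,r}$ is

$$\{\iota p:\ 0\le\iota\le1,\ p\in Q_{q,r}\}.$$

The closure is the same if only strictly positive distributions on finite domains are allowed.

The proof is in the appendix. Its idea is that a function of two independent causes is a vector in a tensor product, on which conditioning acts by local projections. The interaction between the causes plays the part of an entangled state.

For instance, consider the seven-node tree in which $a\to x\leftarrow b$, the node $a$ also has children $a_1,a_2$, and the node $b$ also has children $b_1,b_2$. Write $J(u,w)=R(u,w)-R(u)-R(w)$. By Theorem 3, the bound of [Tsirelson, 1980] on the violation of Bell's inequality becomes

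$$J(a_1,b_1)+J(a_1,b_2)+J(a_2,b_1)-J(a_2,b_2)-J(a_1,b)-J(a,b_1)\le\tfrac{\sqrt2-1}{2}\,J(a,b).$$

This inequality is valid, and its constant is the best possible.

A *game* consists of a rational distribution $\mu$ on pairs $(i,j)$ and a predicate $V(i,j,k,l)\in\{0,1\}$. Its *quantum value* is the maximum of $\sum\mu(i,j)V(i,j,k,l)\,p_{ij}(k,l)$ over $Q_{q,r}$. We use the following result.

**Theorem (MIP\* = RE) [Ji et al, 2020]:** From a Turing machine one can compute a game whose quantum value is 1 if the machine halts on the empty input, and at most $1/2$ otherwise.

**Theorem 4 (dichotomy):** Fix a DAG $G$ all of whose nodes lie in $An(x)$. Consider the problem of deciding whether a given rational inequality is valid in a given DAG whose subgraph on $An(x)$ is $G$.

(i) If $G$ has no v-structure, the problem is solvable in polynomial time.

(ii) If $G$ has a v-structure, the set of valid instances is not recursively enumerable. This remains true if validity refers only to strictly positive finite distributions in which $x$ is binary.

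(iii) If $G$ has a v-structure, no algorithm distinguishes linear forms in $R$ with supremum 1 from those with supremum at most $1/2$, even among forms that lie in $[0,1]$ in every model.

**Proof:** Part (i) is contained in Theorem 2. For the other parts, compute the game of a given machine and consider, on $G_{q,r}$, the form

$$L=\sum_{i,j,k,l}\mu(i,j)V(i,j,k,l)\,T_{ij}(k,l).$$

By Theorem 3, $L$ lies in $[0,1]$ and its supremum is the quantum value. This proves (iii).

If the machine does not halt, Theorem 3 shows that $L\le\iota/2$ is valid. If it halts, some strictly positive finite model has $L>1/2\ge\iota/2$. The node $x$ has no children, so in that model we may replace it by a $\pm1$ variable with conditional mean $\varepsilon f$, for small $\varepsilon>0$, and use this variable as the score. The distribution remains strictly positive and every $R(Z)$ is multiplied by $\varepsilon^2$, so the inequality still fails. Thus, in either class of distributions, $L\le\iota/2$ is valid exactly when the machine does not halt. This proves (ii). □

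Two consequences follow in case (ii). First, every sound and effective system of axioms misses some valid inequality, because its theorems can be enumerated. Second, no computable function bounds the domain sizes needed for counterexamples, because validity over given finite domains is a sentence in the decidable theory of the real field. When $G$ is $a\to x\leftarrow b$, the DAGs involved are singly connected, only $x$ has two parents, and no set of predictors has more than two members.

## EXTENSIONS AND ELABORATIONS

So far we have discussed only linear inequalities. The product construction with which [Geiger & Pearl, 1988] established the consistency of DAGs shows that, up to closure, there are no other constraints.

**Theorem 5 (consistency):** A vector is a limit of profiles if and only if it satisfies every valid inequality. The same holds with profiles and validity both restricted to Gaussian models.

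**Proof:** Run two models independently, and let each node hold its pair of values. The result obeys the list, and it is Gaussian if both models are. The score $\sqrt t\,f_1+\sqrt{1-t}\,f_2$ has profile $tR_1+(1-t)R_2$. The set of profiles is therefore convex, and its closure is the intersection of the closed half-spaces that contain it. □

Theorem 4 lets the number and length of the chains vary. A related problem is undecidable on a single graph. There are fixed $q,r$ for which it is undecidable whether an array of real algebraic numbers belongs to $Q_{q,r}$ [Fu et al, 2021]. By Theorem 3, there is thus one singly connected DAG for which no algorithm decides whether such an array is a limit of interaction tables.

Two limitations should be noted. The bounds of Theorem 1 hold for scalar Gaussian variables, but we prove them sharp only when vector-valued nodes are allowed. Also, our proofs depend on conditional expectation being an orthogonal projection, and they do not settle the corresponding questions for mutual information.

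## APPENDIX

### Proof of Theorem 1

**Lemma 1:** In a Gaussian model, let $g$ be a linear function of the variables in $Z$, and let $\omega\in H$ be uncorrelated with the variables in $W$. Then $(g,\omega)$ is balanced for $(Z,W)$.

**Proof:** Write $g=\sum_v\langle\beta_v,X_v\rangle$ with $\beta_v=0$ outside $Z$. In reverse causal order, define

$$y_v=\beta_v+\sum_{v\to t}M_{tv}^{T}y_t .$$

Then $y_v=0$ outside $An(Z)$. By (2),

$$\sum_v\langle y_v,N_ve_v\rangle=\sum_v\Big\langle y_v,\,X_v-\sum_{u\to v}M_{vu}X_u\Big\rangle=g .$$

So $g^v=N_v^Ty_v$, which vanishes outside $An(Z)$.

Put $\xi_v=E[X_v\,\omega]$. Then $\xi_v=0$ on $W$, and (2) gives $N_v\omega^v=\xi_v-\sum_{u\to v}M_{vu}\xi_u$. With $J_{uv}=\langle y_v,M_{vu}\xi_u\rangle$, we obtain

$$\langle g^v,\omega^v\rangle=\langle\beta_v,\xi_v\rangle+\sum_{v\to t}J_{vt}-\sum_{u\to v}J_{uv}.$$

The term $J_{uv}$ vanishes unless $u\to v$ is an edge of $D(Z,W)$. These terms therefore cancel when we sum over a component. The term $\langle\beta_v,\xi_v\rangle$ vanishes unless $v\in Z\setminus W$. This proves (3). □

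The converse splits a quantity additively among the outgoing arrows of a node, much as a secret is split into shares in [Ito et al, 1987].

**Lemma 2:** Let $g_0,\dots,g_m,\omega_1,\dots,\omega_m\in H$, with $(g_i,\omega_j)$ balanced for $(Z_i,Z_j)$ for all $i,j$. Assume that $\omega_1^v,\dots,\omega_m^v$ are linearly independent for each $v$. Then there is a system (2) in which each $g_i$ is a linear function of the variables in $Z_i$, and each $\omega_j$ is uncorrelated with the variables in $Z_j$.

**Proof:** Fix $i$. Create a *slot* for every arrow inside $An(Z_i)$, owned by the tail of the arrow. Create one more slot, an *outlet*, for every node of $Z_i$, owned by that node. Every node of $An(Z_i)$ owns at least one slot. For an assignment $B$ of values to the slots, let $\partial B(v)$ be the sum over the slots owned by $v$ minus the sum over the arrows entering $v$.

For each $j$ there is a real assignment $J^{ij}$ that vanishes on all slots owned by nodes of $Z_j$ and satisfies

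$$\partial J^{ij}(v)=\langle g_i^v,\omega_j^v\rangle\qquad(v\in An(Z_i)). \tag{6}$$

To find it, choose a rooted spanning tree in each component of $D(Z_i,Z_j)$, with the root in $Z_i\setminus Z_j$ if the component is not sealed. Starting from the leaves, assign values to the tree edges so that (6) holds at every node but the root. In a sealed component, (6) then holds at the root by (3). In any other component, use the outlet of the root to satisfy it. Give all remaining slots the value zero.

We next define random values $B^i$ in causal order. At each $v\in An(Z_i)$, reserve one owned slot. For every other slot $s$ owned by $v$, put $B^i_s=\langle\theta_s,e_v\rangle$, where $\theta_s\in H_v$ satisfies $\langle\theta_s,\omega_j^v\rangle=J^{ij}_s$ for all $j$. Such a vector exists by linear independence. Define the value of the reserved slot by

$$\partial B^i(v)=\langle g_i^v,e_v\rangle. \tag{7}$$

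Let $X_v$ list the values of all slots owned by $v$, for all $i$, with $X_v=0$ if there are none. It is linear in $e_v$ and in the vectors of the parents of $v$, so this is a system (2).

Summing (7) over $An(Z_i)$ shows that the outlets sum to $g_i$. Hence $g_i$ is a linear function of the variables in $Z_i$.

Finally, $E[B^i_s\,\omega_j]=J^{ij}_s$ for every slot $s$. For unreserved slots this is the choice of $\theta_s$. For reserved slots it follows from (6) and (7), by induction in causal order. Since $J^{ij}$ vanishes on the slots owned by nodes of $Z_j$, these nodes are uncorrelated with $\omega_j$. □

For $\eta>0$, define an *$\eta$-certificate* like a certificate, except that $\|g_0\|^2=1$ and each equation (3) may fail by at most $\eta$. We still require $g_i^v=0$ outside $An(Z_i)$.

**Lemma 3:** Let $\delta=\sqrt{(m+2)n\eta}\le1/6$. For every $\eta$-certificate there is a Gaussian model with $\big|R(Z_j)-\|g_j\|^2\big|\le18\delta$ for $1\le j\le m$.

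**Proof:** Put $\omega_j=g_0-g_j$. We extend the $g_i$ and $\omega_j$ by new coordinates, which are zero unless stated otherwise.

For each pair $(i,j)$ and each sealed component $K$ of $D(Z_i,Z_j)$, let $t$ be the left side of (3). Add a coordinate to $H_v$ for one $v\in K$. In it, give $g_i$ the value $\sqrt{|t|}$ and $\omega_j$ the value $-\operatorname{sign}(t)\sqrt{|t|}$. This corrects the equation and affects no other. Then, for each $v$ and $j$, add a coordinate to $H_v$ in which $\omega_j$ has the value $\sqrt\eta$.

The extended vectors $\tilde g_i,\tilde\omega_j$ satisfy the hypotheses of Lemma 2, and each is within $\delta$ of the original. In the resulting system, $\tilde g_0$ is linear in $X_x$, and $\big|\|\tilde g_0\|-1\big|\le2\delta$. Take $f=\tilde g_0/\|\tilde g_0\|$ as the score.

The vector $\tilde g_0$ is within $3\delta$ of $\tilde g_j+\tilde\omega_j$, whose conditional expectation given $Z_j$ is $\tilde g_j$. Hence $E[\tilde g_0\mid Z_j]$ is within $4\delta$ of $g_j$. Its norm is $\sqrt{R(Z_j)}\,\|\tilde g_0\|$, so $\big|\sqrt{R(Z_j)}-\|g_j\|\big|\le6\delta$. The squares differ by at most $6\delta(2+6\delta)\le18\delta$. □

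We now prove the theorem. By Lemma 1, any Gaussian model yields the certificate $g_0=f$, $g_j=E[f\mid Z_j]$, and $\|g_j\|^2=R(Z_j)$. Conversely, a certificate is an $\eta$-certificate for every $\eta$, so by Lemma 3 it gives a limit of Gaussian profiles. All components of $D(Z_j,Z_j)$ are sealed, so every certificate has $\langle g_j,g_0-g_j\rangle=0$ and hence $\|g_j\|\le1$. The Gram matrices of certificates thus form a compact set, and the first assertion follows.

For the algorithm, maximize $\sum_jc_j\|g_j\|^2$ over $\eta$-certificates. By Lemma 3, the optimum is within $18\delta\sum_j|c_j|$ of the required supremum. The unknowns are the Gram matrices at the nodes $v$, indexed by those $i$ for which $v\in An(Z_i)$. There are $O(nm^2)$ linear constraints. The feasible set is convex, and it is bounded because $\|g_j\|\le2$ by Lemma 3.

It also contains an explicit ball. Begin with the certificate in which $g_0$ is a unit vector in $H_x$ and the other $g_j$ are zero. Add $\tau I$ to each Gram matrix, where $\tau=\eta/(3n)$. Any further symmetric change of at most $\tau/(m+1)$ per entry keeps the matrices positive semidefinite and keeps every error below $3n\tau=\eta$. The ellipsoid method [Grötschel et al, 1988] therefore finds the optimum within $\varepsilon/2$ in time polynomial in the input size, $\log(1/\eta)$ and $\log(1/\varepsilon)$. It remains to choose $\eta$ so that $\delta\le1/6$ and $18\delta\sum_j|c_j|\le\varepsilon/2$. □

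### Proof of Theorem 2

**Assume (a).** We first arrange that $x$ has no parents. In the subgraph on $An(x)$, the parents of each node are pairwise adjacent, so its skeleton is chordal. Maximum cardinality search started at $x$ orients this skeleton acyclically, with no v-structure and with $x$ first [Tarjan & Yannakakis, 1984]. Keep all other arrows of $D$. No arrow enters $An(x)$ from outside, so the result is acyclic. It has the skeleton and v-structures of $D$, and hence the same d-separations [Verma & Pearl, 1990]. It therefore has the same models, the same Gaussian models and the same rules (1). We work in this DAG.

Let $\Phi$ be the set of $\phi\in[0,1]^m$ such that

- $\phi_i=0$ whenever $x\notin An(Z_i)$, and
- $\phi_i\le\phi_j$ whenever $x$ lies in a sealed component of $D(Z_i,Z_j)$.

*Every set function $R$ that obeys (1) gives a point of $\Phi$.* If $x\notin An(Z_i)$, then $I(x,\varnothing,Z_i)_D$, because $x$ has no parents. So $R(Z_i)=0$. Suppose now that $x$ lies in a sealed component of $D(Z_i,Z_j)$, and put $S=Z_j\cap An(Z_i)$. A path from $x$ to $Z_i\setminus Z_j$ that is active given $S$ would lie in $An(Z_i)$, and none of its arrows would have its tail in $Z_j$. It would be a path of $D(Z_i,Z_j)$, contradicting that the component is sealed. Hence $I(x,S,Z_i\setminus Z_j)_D$, and

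$$R(Z_i)\le R(Z_i\cup S)=R(S)\le R(Z_j).$$

*Every point of $\Phi$ is a limit of Gaussian profiles.* Put $\phi_0=1$. Let $g_i^x$ be the indicator of $[0,\phi_i]$ in $L^2[0,1]$, let $H_x$ be the span of these functions, and let $g_i^v=0$ for $v\ne x$. Then

$$\langle g_i^x,\,g_0^x-g_j^x\rangle=\max(0,\phi_i-\phi_j).$$

For $i\ge1$ this is zero whenever the component of $x$ is sealed. For $i=0$ that component is never sealed. So we have a certificate with $\|g_j\|^2=\phi_j$, and Theorem 1 applies.

Every model obeys (1). A linear form thus has the same supremum over Gaussian models, over all models, over set functions obeying (1), and over $\Phi$. This proves (b) and (c). Maximizing over $\Phi$ is a linear program of polynomial size.

**Assume that (a) fails.** Take a v-structure $a\to h\leftarrow b$ in $An(x)$, and define $C$ and $\iota$ as in the text. The inequality $\iota\ge0$ is valid, by Theorem 3 with $q=r=1$ applied to the marginal on $An(x)$. (The proof of Theorem 3 does not use the present theorem.)

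Let $a,b$ be independent standard normal scalars, and let $h=(a+b)/\sqrt2$. Copy $h$ along a directed path to $x$, take $f=x$, and make all other nodes constant. The function $\sqrt R$ of this model obeys (1), but it gives $\iota$ the value $1-\sqrt2<0$. So (b) fails.

In a Gaussian model, $a$ and $b$ are independent given $C$, as shown below. Their residuals on $C$ are therefore orthogonal, and $\iota=0$. Replacing $h$ by the product $ab$ in the model above gives $\iota=1$. So (c) fails. □

### Proof of Theorem 3

**Every table has the stated form.** Let $A$ consist of $a$ and its chains, and let $B$ consist of $b$ and its chains. By symmetry, assume that $b$ is not an ancestor of $a$. A path from $a$ to $b$ that is active given $C$ lies in $An(\{a,b\})$, so it enters $b$ from a parent. That parent is in $C$ and blocks the path. Hence $C$ d-separates $a$ from $b$, and therefore $A$ from $B$.

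Conditioning on a node of a chain d-separates the nodes below it from $x$. This has two consequences. First, $F=E[f\mid C,A,B]$ is a function of $C$, $a$ and $b$. Second, $R_{ij}(k,l)$ is unchanged if we add the nodes $a_{i,1},\dots,a_{i,k-1}$ and $b_{j,1},\dots,b_{j,l-1}$ to the predictors.

Condition on a value $z$ of $C$. For almost every $z$, the law of $(A,B)$ is a product, and $F$ becomes a vector $F_z$ in the tensor product $L^2(A)\otimes L^2(B)$ of the conditional spaces. This is the setting of the classical decomposition of [Hoeffding, 1948].

For $0\le k<r$, let $P_{ik}$ be conditional expectation in $L^2(A)$ given $a_{i,1},\dots,a_{i,k}$, and let $P_{ir}$ be the identity. Define $P'_{jl}$ on $L^2(B)$ in the same way. By the two consequences above,

$$R_{ij}(k,l)=E_z\,\big\langle F_z,(P_{ik}\otimes P'_{jl})F_z\big\rangle. \tag{8}$$

The projections $P_{ik}$ increase with $k$, and $P_{i0}$ projects on the constants. So the differences $\Pi_{ik}=P_{ik}-P_{i,k-1}$, for $1\le k\le r$, are orthogonal projections that sum to the identity on the functions of mean zero. The same holds for $\Pi'_{jl}=P'_{jl}-P'_{j,l-1}$. Let $\psi_z$ be the projection of $F_z$ on the tensor product of the two spaces of mean zero. Taking differences in (8) gives

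$$T_{ij}(k,l)=E_z\,\|(\Pi_{ik}\otimes\Pi'_{jl})\psi_z\|^2 .$$

For each $z$, the array under the expectation is $\|\psi_z\|^2$ times an element of $Q_{q,r}$. Since $Q_{q,r}$ is compact and convex, $T=\iota p$ with $p\in Q_{q,r}$ and $\iota=E_z\|\psi_z\|^2\in[0,1]$.

**Every array (5) is a table.** Write $\psi$ as a $d\times d$ matrix $\Psi$. In the Frobenius norm, $p_{ij}(k,l)=\|\Pi_{ik}\Psi\,\Pi_{jl}'^{\,T}\|^2$. The transposes are again orthogonal projections summing to the identity, and we rename them $\Pi'_{jl}$.

We may take all matrices real, by a standard device (see [McKague et al, 2009]). Replace each complex entry by the real $2\times2$ matrix of multiplication by it. This preserves sums, products and adjoints, and it doubles squared Frobenius norms. Dividing $\Psi$ by $\sqrt2$ then restores the array.

Let $\gamma,\gamma'$ be independent standard normal vectors. Put $P_{ik}=\Pi_{i1}+\dots+\Pi_{ik}$ and $P'_{jl}=\Pi'_{j1}+\dots+\Pi'_{jl}$, with empty sums equal to zero. Define

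$$a_{i,k}=P_{ik}\gamma,\qquad b_{j,l}=P'_{jl}\gamma',\qquad h=\gamma^T\Psi\gamma'.$$

In particular, $a=\gamma$ and $b=\gamma'$. Copy $h$ along a directed path to $x$. This path avoids $C\cup\{a,b\}$, by acyclicity. Make all remaining nodes constant. The nodes $a$ and $b$ are independent, and every other node is a function of its parents, so the list is obeyed.

The score $f=x$ has mean 0 and variance $\|\Psi\|^2=1$. Since $E[\gamma\mid P\gamma]=P\gamma$ for every orthogonal projection $P$,

$$E[f\mid C,a_{i,k},b_{j,l}]=\gamma^TP_{ik}\Psi P'_{jl}\gamma' .$$

Its variance is

$$\|P_{ik}\Psi P'_{jl}\|^2=\sum_{k'\le k}\ \sum_{l'\le l}p_{ij}(k',l').$$

Taking differences gives $T=p$.

**Finite and strictly positive models.** Choose a refining sequence of finite partitions of Euclidean space that generates the Borel sets. At a given stage, let $[y]$ denote the cell containing $y$. Redefine $a$ as the list of all $[\Pi_{ik}\gamma]$, and for $k<r$ put

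$$a_{i,k}=([\Pi_{i1}\gamma],\dots,[\Pi_{ik}\gamma]).$$

Treat $B$ in the same way, put $h=E[\gamma^T\Psi\gamma'\mid a,b]$, and copy $h$ to $x$ as before. All domains are now finite, and the list is still obeyed. By the martingale convergence theorem, $h$ and each $E[h\mid a_{i,k},b_{j,l}]$ converge in $L^2$ to their previous values as the partitions are refined. With $x$ normalized as the score, the tables converge to $p$.

To multiply a table by $\iota\in[0,1]$, replace $x$ by $\sqrt\iota\,f+\sqrt{1-\iota}\,\zeta$, where $\zeta$ is an independent random sign, and use it as the score.

Finally, mix the conditional distribution of each node given its parents with the uniform distribution, using a weight that tends to zero, and standardize the score. These models are strictly positive. On fixed finite domains, $E\big[E[f\mid Z]^2\big]$ is a sum of terms $E[f\,1_{Z=z}]^2/P(Z=z)$. Each term is at most $P(Z=z)\max f^2$, so it is continuous in the distribution, even where $P(Z=z)=0$. The tables therefore converge, and every $\iota p$ is a limit of tables of strictly positive finite models. □
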